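\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\bbH}{\mathbb H}
\newcommand{\bbY}{\mathbb Y}
\newcommand{\bbR}{\mathbb R}
\newcommand{\calf}{\mathcal F}
\newcommand{\sfp}{\mathsf p}
\newcommand{\ep}{\epsilon}
\newcommand{\Linf}{L^{\infty-}}

\begin{document}
\title{Sharp limits to local uniformity in the quasi-likelihood analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\it Summary}
The simplified quasi-likelihood analysis (QLA) gives convergence of all moments of the maximum likelihood and Bayesian estimators from conditions at the true value alone. Local asymptotic minimaxity requires convergence under nearby parameters as well. We determine how much of it can be guaranteed. The random field is the log-likelihood of $O(n)$ dependent observations, with rate $\sqrt n$. Besides the QLA conditions, we assume that the conditional log-densities have smoothness $s\ge3$, with moment bounds and Bartlett identities at the true value. Then moments of order $p<s-2$ converge uniformly on compact sets of local parameters $v$ on which $E\exp(\kappa\Gamma[v^{\otimes2}])$ is bounded for some $\kappa>1/2$, where $\Gamma$ is the random information. Neither $s-2$ nor $1/2$ can be improved: beyond either threshold there are models in which every estimator has unbounded local risk at one of two parameter values. In ergodic statistics, class $C^4$ thus guarantees local asymptotic minimaxity of both estimators for the quadratic loss, while class $C^{3,1}$ does not, even for i.i.d.\ data. In the ergodic case we also find the radius of uniformity. It is $O(\sqrt{\log n/n})$ for dependent data and $p<s-2$, and $o(n^{-(p+2)/(2s)})$ for i.i.d.\ data. Both radii are sharp over the H\"older classes.

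\medskip
\noindent{\it Keywords and phrases}
Quasi-likelihood analysis, convergence of moments, local asymptotic minimaxity, contiguity, Novikov's condition, non-ergodic statistics.

\section{Introduction}

The minimax theorems of H\'ajek \cite{Ha} and Jeganathan \cite{Je} bound from below the maximal risk over the parameters $\theta^*+v/\sqrt n$. For a bounded continuous loss, Le Cam's third lemma reduces the attainment of the bound to a limit theorem at $\theta^*$ \cite{LY}. For a power loss one also needs uniform integrability under the moving parameter. Ibragimov and Has'minskii \cite{IH} and Kutoyants \cite{Ku} obtain it from large deviation estimates that are uniform in the true value.

The quasi-likelihood analysis (QLA) of Yoshida \cite{Y11} replaced these estimates by a polynomial type large deviation inequality. Its simplified form \cite{Y} asks for a non-degenerate key index and four moment bounds on a random field of class $C^2$, all under one probability measure. In return, every moment of the maximum likelihood type and Bayesian estimators converges under that measure. When local asymptotic minimaxity is wanted, the hypotheses are imposed on a whole neighborhood of true values. For instance, Ogihara \cite[Condition C5 and Theorem 2.2]{Og} assumes that the key index is non-degenerate uniformly on such a neighborhood.

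This paper asks how far the conclusions of \cite{Y} extend to nearby parameters when all hypotheses stay at $\theta^*$. We take the field to be a true log-likelihood, written as a sum of $O(n)$ conditional log-densities. These are of class $C^{m,\gamma}$ with $s=m+\gamma\ge3$, their derivatives have all moments, and they satisfy the Bartlett identities up to order $m$ at $\theta^*$. Under these conditions and those of \cite{Y}, there are three sharp thresholds.

\begin{description}
\item[The tail of the information.]
Moments of order $p<s-2$ converge under $\theta^*+v/\sqrt n$ if $E\exp(\kappa\Gamma[v^{\otimes2}])<\infty$ for some $\kappa>1/2$. The constant $1/2$ cannot be lowered. If $\Gamma$ is observed at the outset, any exponential moment suffices, and no weaker tail condition does (Theorems \ref{main} and \ref{tail}).

\item[The order of the moments.]
For $\gamma>0$, convergence can fail at $p=s-2$. For $p>s-2$ the local risks of both estimators can diverge on a set of positive Lebesgue measure, in an i.i.d.\ model that satisfies the hypotheses at every point (Theorem \ref{order}). For class $C^m$ the order $p=m-2$ is still attained.

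\item[The radius.]
In the ergodic case, moments of order $p<s-2$ converge uniformly over $|\theta-\theta^*|=O(\sqrt{\log n/n})$. On any wider scale even uniform consistency can fail. For i.i.d.\ data and $\gamma>0$, uniform convergence of the $p$-th moments over $|\theta-\theta^*|\le\delta_n$ is guaranteed exactly when $n^{1+p/2}\delta_n^s\to0$ (Theorems \ref{erg}--\ref{order}).
\end{description}

One message of \cite{Y} is that the four derivatives customary in applications are unnecessary. That is so at the true value. For the local quadratic risk, with hypotheses at one point, four is exactly the number needed. At the smoothness level of \cite{Y}, which is $s=3$, the two estimators need not be locally asymptotically minimax even for the absolute error.

Our lower bounds are one-dimensional, and in all of them the key index can be taken to be $1/2$. The i.i.d.\ example concerns the maximum likelihood and Bayesian estimators. The other examples are triangular arrays, and they apply to every estimator. Such a bound has to involve two parameter values, since a constant estimator has bounded local risk at one.

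Several devices are borrowed. Proposition \ref{change} is a quantitative contiguity statement; Kleijn \cite[Definition 3.4]{Kl} gives a general notion of this kind. Its proof uses the H\"older argument familiar from Novikov's criterion. The linear boundary in Theorem \ref{tail} comes from the classical example for the constant $1/2$ in that criterion \cite{No,LS}. The two-point argument is Le Cam's, and narrow peaks of the likelihood are an old way of misleading its maximizer \cite{LC}. We know of no earlier determination of the three thresholds.

\section{Local uniformity in non-ergodic statistics}

Let $(\Omega,\calf,P)$ be a probability space, $\Theta\subset\bbR^\sfp$ a bounded open set and $\theta^*\in\Theta$. For each $n$ let $(\calf_{n,i})_{0\le i\le k_n}$ be a filtration, with $k_n=O(n)$. Let $\ell_{n,i}$ be an $\calf_{n,i}$-measurable random field, continuous on $\overline\Theta$ and of class $C^2$ in $\Theta$, such that
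\[
\ell_{n,i}(\theta^*)=0,\qquad E\big[e^{\ell_{n,i}(\theta)}\,\big|\,\calf_{n,i-1}\big]=1\quad(\theta\in\Theta).
\]
Put $\bbH_n=\sum_{i=1}^{k_n}\ell_{n,i}$ and $dP_{n,\theta}=e^{\bbH_n(\theta)}dP$. The data generate $\calf_{n,k_n}$, and $E_{n,\theta}$ is the expectation under $P_{n,\theta}$. Let
\[
\Delta_n=n^{-1/2}\partial\bbH_n(\theta^*),\qquad \Gamma_n(\theta)=-n^{-1}\partial^2\bbH_n(\theta),\qquad \bbY_n=n^{-1}\bbH_n .
\]
The maximum likelihood estimator $\hat\theta_n^M$ is any statistic maximizing $\bbH_n$ on $\overline\Theta$. The Bayesian estimator $\hat\theta_n^B$ is the posterior mean for a continuous prior density $\varpi$ bounded away from $0$ and $\infty$. The symbol $\hat\theta_n$ stands for either of them, and $\hat u_n=\sqrt n(\hat\theta_n-\theta^*)$.

We write $\Linf=\bigcap_{q>1}L^q$, and $O(n^{-\infty})$ for a sequence that is $O(n^{-L})$ for every $L$. Positive constants $c,C$ may change from line to line. Let $\bbY$ be a continuous random field and $\Gamma$ a symmetric random matrix. The first two conditions are those of \cite{Y} for the scaling $n^{-1/2}$.

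\begin{description}
\item[{[T1]}] $\Gamma$ is positive-definite, $\bbY(\theta)\le-\chi_0|\theta-\theta^*|^2$ on $\Theta$ for a positive random variable $\chi_0$ (the key index), and $\chi_0^{-1},|\Gamma^{-1}|\in\Linf$.

\item[{[T2]}] For some $\ep_0>0$ and every $q>1$:

(i) $\sup_n\|\Delta_n\|_q<\infty$;

(ii) $\sup_nn^{\ep_0}\big\|\sup_\Theta|\bbY_n-\bbY|\big\|_q<\infty$;

(iii) $\sup_n\big\|\sup_{|\theta-\theta^*|\le\delta}|\Gamma_n(\theta)-\Gamma_n(\theta^*)|\big\|_q=O(\delta)$ as $\delta\downarrow0$;

(iv) $\sup_nn^{\ep_0}\|\Gamma_n(\theta^*)-\Gamma\|_q<\infty$.
\end{description}

Fix an integer $m\ge2$ and $\gamma\in[0,1]$ with $s=m+\gamma\ge3$. The symbol $O_*$ means $O$ if $\gamma>0$ and $o$ if $\gamma=0$.

\begin{description}
\item[{[V$_{m,\gamma}$]}] The fields $\ell_{n,i}$ are of class $C^m$ on a fixed open ball $\mathcal U\subset\Theta$ centered at $\theta^*$, and for every $q>1$:

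(i) $\sup_{n,i}\|K_{n,i}\|_q<\infty$, where $K_{n,i}=1+\max_{1\le j\le m}\sup_{\mathcal U}|\partial^j\ell_{n,i}|$;

(ii) $\sup_{n,i}\|\omega_{n,i}(\delta)\|_q=O_*(\delta^\gamma)$ as $\delta\downarrow0$, where
\[
\omega_{n,i}(\delta)=\sup_{|\theta-\theta^*|\le\delta}|\partial^m\ell_{n,i}(\theta)-\partial^m\ell_{n,i}(\theta^*)|;
\]

(iii) $E\big[(\partial^je^{\ell_{n,i}})(\theta^*)\,\big|\,\calf_{n,i-1}\big]=0$ for $1\le j\le m$.

\item[{[Q$_{m,\gamma}$]}] Conditions $[T1]$, $[T2]$ and $[V_{m,\gamma}]$ hold, and
\begin{equation}\label{clt}
\Delta_n\to\Gamma^{1/2}\zeta\qquad\sigma[\Gamma]\text{-stably},
\end{equation}
where $\zeta$ is a standard Gaussian vector independent of $\Gamma$.
\end{description}

We write $[Q_\infty]$ when $[Q_{m,\gamma}]$ holds for all $(m,\gamma)$. A model satisfies a condition {\it at} a parameter value if its data under that value can be realized on a probability space where the condition holds with that value as $\theta^*$.

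\begin{remark}
Part (ii) of $[V_{2,1}]$ is the termwise form of $[T2]$ (iii). For i.i.d.\ data, part (ii) of $[V_{m,0}]$ follows from part (i) by dominated convergence. Part (iii) consists of the Bartlett identities: the conditional density may be differentiated $m$ times under the integral sign at $\theta^*$.
\end{remark}

Under $[Q_{m,\gamma}]$ we have $|\Gamma|\in\Linf$, by $[V_{m,\gamma}]$ (i) and $[T2]$ (iv). Hence Theorems 2.14 and 2.15 of \cite{Y} apply. They give, under $P$,
\begin{equation}\label{qla}
\hat u_n-\Gamma^{-1}\Delta_n\to^p0,\qquad\sup_n\|\hat u_n\|_q<\infty\quad(q>1).
\end{equation}

To carry (\ref{qla}) over to $P_{n,\theta}$, we truncate the likelihood ratio and measure the mass that is lost. In the proofs of upper bounds we take $\theta^*=0$ and drop $n$ from the double indices. For $\theta\in\mathcal U$ let
\[
y_i=e^{\ell_i(\theta)}1_{\{K_i|\theta|\le1\}},\qquad d_i=1-E[y_i\,|\,\calf_{i-1}].
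\]
Then $0\le y_i\le e$ and $d_i\ge0$.

\begin{lemma}\label{step}
Suppose $[V_{m,\gamma}]$. Let $r>1$ and $c_r=r(r-1)/2$. There are $\calf_{i-1}$-measurable variables $e_i\ge0$ such that
\[
E[y_i^r\,|\,\calf_{i-1}]\le1+c_r\big(E[(\partial\ell_i(0)[\theta])^2\,|\,\calf_{i-1}]+e_i\big),
\]
and, for every $q>1$, uniformly in $(n,i)$ as $\theta\to0$,
\[
\|d_i\|_q=O_*(|\theta|^s),\qquad\|e_i\|_q=O(|\theta|^3).
\]
\end{lemma}

\begin{proof}
For $r\ge1$ let $Q_i^{(r)}$ be the Taylor polynomial of degree $m$ of $e^{r\ell_i}$ at $0$, evaluated at $\theta$. We claim that
\begin{equation}\label{taylor}
|y_i^r-Q_i^{(r)}|\le C|\theta|^m\big(\omega_i(|\theta|)+K_i^{m+1}|\theta|\big).
\end{equation}
If $K_i|\theta|>1$, then $y_i=0$ and $|Q_i^{(r)}|\le C(K_i|\theta|)^{m+1}$. If $K_i|\theta|\le1$, then $|\ell_i|\le K_i|\theta|\le1$ on the segment from $0$ to $\theta$. The derivative $\partial^me^{r\ell_i}$ is $e^{r\ell_i}$ times the sum of $r\partial^m\ell_i$ and a polynomial of degree at most $m$ in $\partial\ell_i,\dots,\partial^{m-1}\ell_i$. Its oscillation on the segment is therefore at most $C(\omega_i(|\theta|)+K_i^{m+1}|\theta|)$, and Taylor's formula gives (\ref{taylor}).

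The right-hand side of (\ref{taylor}) is $O_*(|\theta|^s)$ in $L^q$. The Bartlett identities give $E[Q_i^{(1)}|\calf_{i-1}]=1$, which proves the estimate of $d_i$. By the first two identities, the terms of $Q_i^{(r)}$ of degree at most two have conditional mean $1+c_rE[(\partial\ell_i(0)[\theta])^2|\calf_{i-1}]$. The other terms are $O(|\theta|^3)$ in $L^q$, and so is the error (\ref{taylor}), because $s\ge3$.
\end{proof}

\begin{proposition}\label{change}
Suppose $[T1]$, $[T2]$ and $[V_{m,\gamma}]$. Let $\theta_n=\theta^*+v_n/\sqrt n$ and $\Lambda_n=\Gamma[v_n^{\otimes2}]$.
\begin{description}
\item[(a)] Let $(v_n)$ be bounded and $\sup_nE[e^{\kappa\Lambda_n}]<\infty$. Assume either that $\kappa>1/2$, or that $\kappa>0$ and $\Gamma$ is $\calf_{n,0}$-measurable for all $n$. Then there exist $a>1$ and events $\Omega_n$ with $P[\Omega_n]\to1$ such that
\[
\big\|e^{\bbH_n(\theta_n)}1_{\Omega_n}\big\|_a=O(1),\qquad P_{n,\theta_n}[\Omega_n^c]=O_*(n^{1-s/2}).
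\]
\item[(b)] Let $\Gamma$ be deterministic, $|v_n|^2=O(\log n)$ and $\eta>0$. Then the same holds with the bounds $O(n^\eta)$ and $O(n^{1-s/2+\eta})$, respectively.
\end{description}
\end{proposition}

\begin{proof}
Apply Lemma \ref{step} at $\theta_n$, with $r>1$ to be chosen. Put
\[
\Pi_k=\prod_{i\le k}y_i,\qquad J_k=\sum_{i\le k}\big(E[(\partial\ell_i(0)[\theta_n])^2\,|\,\calf_{i-1}]+e_i\big).
\]
The process $J$ is predictable and nondecreasing, and $M_k=\Pi_k^re^{-c_rJ_k}$ is a supermartingale with $M_0=1$. By the second Bartlett identity,
\[
J_{k_n}-\Gamma_n(0)[v_n^{\otimes2}]=\sum_i\big(\partial^2\ell_i(0)-E[\partial^2\ell_i(0)\,|\,\calf_{i-1}]\big)[\theta_n^{\otimes2}]+\sum_ie_i .
\]
Burkholder's inequality shows that this is $O((1+|v_n|^3)n^{-1/2})$ in every $L^q$. Together with $[T2]$ (iv), this yields
\begin{equation}\label{Jtail}
P[J_{k_n}>\Lambda_n+1]=O(n^{-\infty}).
\end{equation}

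For an $\calf_0$-measurable level $L_n\ge0$ let $\tau=\max\{k\le k_n;\ J_k\le L_n\}$. Since $\{\tau\ge i\}\in\calf_{i-1}$, it is a stopping time. Let
\[
\Omega_n=\{\tau=k_n\}\cap\{\max_iK_i|\theta_n|\le1\},\qquad\nu_n=\max_k\|\Pi_{k\wedge\tau}\|_a .
\]
Then $e^{\bbH_n(\theta_n)}1_{\Omega_n}=\Pi_\tau1_{\{\tau=k_n\}}$, whose $L^a$-norm is at most $\nu_n$. With $a'=a/(a-1)$,
\begin{align}
P_{n,\theta_n}[\Omega_n^c]&=1-E[\Pi_\tau]+E[\Pi_\tau;\tau<k_n]\notag\\
&=\sum_iE[\Pi_{i-1}d_i;\tau\ge i]+E[\Pi_\tau;\tau<k_n]\notag\\
&\le\nu_n\big(O_*(n|\theta_n|^s)+P[\tau<k_n]^{1/a'}\big).\label{lost}
\end{align}
Also $P[\Omega_n^c]\le P[\tau<k_n]+O(n^{-\infty})$. It remains to bound $\nu_n$ and $P[\tau<k_n]$.

If $\Gamma$ is $\calf_0$-measurable, take $L_n=\Lambda_n+1$ and $a=r$. Then $P[\tau<k_n]=O(n^{-\infty})$ by (\ref{Jtail}). Conditioning on $\calf_0$ gives
\[
E[\Pi_{k\wedge\tau}^r]\le E[M_{k\wedge\tau}e^{c_rL_n}]\le E[e^{c_r(\Lambda_n+1)}].
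\]
For $r$ close to $1$ the last term is $O(1)$ in the second case of (a), and $O(n^{\eta/2})$ in (b). Now (\ref{lost}) settles these two cases.

If $\kappa>1/2$, take $r\in(1,2\kappa)$. Since $ac_r/(r-a)\to r/2$ as $a\downarrow1$, there is $a\in(1,r)$ with $ac_r/(r-a)\le\kappa$. Let $L_n=D\log n$ with $\kappa D/a'>s$. By (\ref{Jtail}),
\[
E\big[e^{\kappa(J_{k_n}\wedge L_n)}\big]\le e^\kappa E[e^{\kappa\Lambda_n}]+n^{\kappa D}O(n^{-\infty})=O(1).
\]
Hence $P[\tau<k_n]=O(n^{-\kappa D})$. H\"older's inequality gives
\[
E[\Pi_{k\wedge\tau}^a]\le\big(E[M_{k\wedge\tau}]\big)^{a/r}\big(E[e^{ac_rJ_{k\wedge\tau}/(r-a)}]\big)^{1-a/r}=O(1)
\]
uniformly in $k$, and (\ref{lost}) completes the proof.
\end{proof}

Denote by $\mathcal L_p$ the set of continuous functions $f$ on $\bbR^\sfp$ with $|f(u)|=O(|u|^p)$ as $|u|\to\infty$.

\begin{theorem}\label{main}
Suppose $[Q_{m,\gamma}]$. Let $\mathcal K\subset\bbR^\sfp$ be a compact set with
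\[
\sup_{v\in\mathcal K}E\big[\exp(\kappa\Gamma[v^{\otimes2}])\big]<\infty,
\]
where either $\kappa>1/2$, or $\kappa>0$ and $\Gamma$ is $\calf_{n,0}$-measurable for all $n$. Let $0<p<s-2$; if $\gamma=0$, the value $p=s-2$ is also allowed. Then, for every $f\in\mathcal L_p$,
\[
\sup_{v\in\mathcal K}\Big|E_{n,\theta^*+v/\sqrt n}\big[f(\hat u_n-v)\big]-E\big[f(\Gamma^{-1/2}\zeta)\big]\Big|\to0 .
\]
\end{theorem}

\begin{proof}
It suffices to treat a sequence $v_n\to v$ in $\mathcal K$. Take $a$ and $\Omega_n$ from Proposition \ref{change} (a). Since $\Theta$ is bounded, $|f(\hat u_n-v_n)|\le Cn^{p/2}$. The contribution of $\Omega_n^c$ to the expectation is thus $O_*(n^{(p+2-s)/2})$, which tends to zero.

By $[T2]$ (iii) and (iv), $\bbH_n(\theta_n)=\Delta_n[v_n]-\frac12\Gamma[v_n^{\otimes2}]+o_P(1)$. So (\ref{clt}) and (\ref{qla}) give, under $P$,
\[
f(\hat u_n-v_n)e^{\bbH_n(\theta_n)}1_{\Omega_n}\to^d f(\Gamma^{-1/2}\zeta-v)\exp\big(\zeta\cdot\Gamma^{1/2}v-\tfrac12\Gamma[v^{\otimes2}]\big).
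\]
The left-hand side is bounded in $L^{(1+a)/2}$ by (\ref{qla}) and H\"older's inequality, so the expectations converge. Shifting $\zeta$ by $\Gamma^{1/2}v$, conditionally on $\Gamma$, identifies the limit as $E[f(\Gamma^{-1/2}\zeta)]$.
\end{proof}

For an arbitrary estimator $\tilde\theta_n$ define the risk
\[
R_{n,p}(\tilde\theta_n,\theta)=E_{n,\theta}\big[|\sqrt n(\tilde\theta_n-\theta)|^p\big].
\]

\begin{remark}\label{lam}
(i) Suppose $[Q_{4,0}]$, and let $|\Gamma|$ have all exponential moments, as it does in the ergodic case. Then for every $b>0$,
\[
\lim_{n\to\infty}\sup_{|v|\le b}R_{n,2}(\hat\theta_n,\theta^*+v/\sqrt n)=E[\operatorname{tr}\Gamma^{-1}],
\]
which is the minimax bound of \cite{Ha,Je}.

(ii) Proposition \ref{change} involves no estimator. Under the hypotheses of Theorem \ref{main}, it bounds the local risks of order $p\le s-2$ of any estimator with values in a bounded set whose normalized error is bounded in every $L^q(P)$. This includes estimators obtained by applying \cite{Y}, at rate $\sqrt n$, to a quasi-likelihood other than $\bbH_n$.
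\end{remark}

We turn to lower bounds. In all examples $\Theta=(-1,8)$. Write
\[
\overline R_{n,p}(\tilde\theta_n,\theta)=R_{n,p}(\tilde\theta_n,\theta)\vee R_{n,p}(\tilde\theta_n,\theta+2\pi).
\]
A {\it two-stage model} is built as follows. The first stage is a model whose laws at $\theta$ and $\theta+2\pi$ coincide whenever both points lie in $\Theta$. Given an event $A_n$ of its data, the second stage consists of the $n$ observations $\theta1_{A_n^c}+\ep_i'$, with new independent standard Gaussian errors $\ep'_i$.

\begin{lemma}\label{two}
\begin{description}
\item[(a)] Let the first stage satisfy $[T2]$, $[V_{m,\gamma}]$ and (\ref{clt}) at $\theta^*$, with limits $\bbY^{(1)}\le0$ and $\Gamma^{(1)}\ge0$. If $P_{n,\theta^*}[A_n]=O(n^{-\infty})$, then the two-stage model satisfies $[Q_{m,\gamma}]$ at $\theta^*$ with $\chi_0=1/2$ and $\Gamma=1+\Gamma^{(1)}$.
\item[(b)] If $\theta,\theta+2\pi\in\Theta$, every estimator satisfies
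\[
\max_{t\in\{\theta,\theta+2\pi\}}P_{n,t}\big[|\tilde\theta_n-t|\ge\pi\big]\ge\tfrac12P_{n,\theta}[A_n].
\]
In particular $\overline R_{n,p}(\tilde\theta_n,\theta)\ge\frac12n^{p/2}P_{n,\theta}[A_n]$ for all $p>0$.
\end{description}
\end{lemma}

\begin{proof}
(a) The second stage adds the terms $1_{A_n^c}\{\ep_i'(\theta-\theta^*)-\frac12(\theta-\theta^*)^2\}$. They satisfy $[V_{m,\gamma}]$. Since $\|1_{A_n}\|_q=O(n^{-\infty})$, their sum satisfies $[T2]$ with limits $-\frac12(\theta-\theta^*)^2$ and $1$. Off $A_n$, its normalized score equals a standard Gaussian variable independent of the first stage, which gives (\ref{clt}).

(b) The laws of the data under $\theta$ and $\theta+2\pi$ agree on $A_n$, and every real number is at distance at least $\pi$ from one of these two points.
\end{proof}

Three of our examples have the first stage
\begin{equation}\label{reg}
X_i=\xi_i\sin\theta+\ep_i ,
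\end{equation}
with at most $2n$ observations, independent standard Gaussian errors and a predictable design $(\xi_i)$. Suppose that, under $\theta^*$, the $\xi_i$ are bounded in every $L^q$ and $n^{-1}\sum\xi_i^2=G$ for a variable $G$ not depending on $n$. Then $[V_{m,\gamma}]$ holds for all $(m,\gamma)$, and the log-likelihood of (\ref{reg}) is
\[
\sqrt nD_n(\sin\theta-\sin\theta^*)-\tfrac n2G(\sin\theta-\sin\theta^*)^2,\qquad D_n=n^{-1/2}\sum\xi_i\ep_i .
\]
By Burkholder's inequality $D_n$ is bounded in every $L^q$. So $[T2]$ holds with $\bbY^{(1)}=-\frac12G(\sin\theta-\sin\theta^*)^2$ and $\Gamma^{(1)}=G\cos^2\theta^*$. The convergence (\ref{clt}) holds if $D_n\to G^{1/2}\zeta$ $\sigma[G]$-stably.

\begin{theorem}\label{tail}
Let $G\ge1$ be any random variable in $\Linf$.
\begin{description}
\item[(a)] Suppose that $P[G>t]\ge ce^{-\lambda t}$ for all $t\ge0$, with $c,\lambda>0$. Then there is a model satisfying $[Q_\infty]$ at $0$ and at $2\pi$, with $\chi_0=1/2$ and $\Gamma$ distributed as $1+G$, such that
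\[
\lim_{n\to\infty}\overline R_{n,p}(\tilde\theta_n,v/\sqrt n)=\infty
\]
for every sequence of estimators, every $p>0$ and every $v$ with $v^2/2>\lambda$.
\item[(b)] Suppose that $E[e^{\kappa G}]=\infty$ for all $\kappa>0$. Then there is a model satisfying $[Q_\infty]$ at every $\theta^*\in\Theta$, with $\chi_0=1/2$ and $\calf_{n,0}$-measurable information $\Gamma=1+G\cos^2\theta^*$, such that
\[
\limsup_{n\to\infty}\overline R_{n,p}(\tilde\theta_n,v/\sqrt n)=\infty
\]
for every sequence of estimators, every $p>0$ and every $v\ne0$.
\end{description}
\end{theorem}

\begin{proof}
(a) Let $\mu=\sqrt{2\lambda}$, $x=(\log n)^2$ and $h=x/n\le1$. Let $\eta_n=\exp(-\sqrt{\log n})$ for $n\ge n_0$ and $\eta_n=0$ otherwise, where $n_0$ is large. At time $0$ we observe a Bernoulli variable $\iota$ with mean $\eta_n$ and an independent uniform variable $U$. For the first $n$ observations of (\ref{reg}) put
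\[
W_k=\sqrt h\sum_{i\le k}X_i,\qquad\sigma=\iota\cdot\big(n\wedge\inf\{k\ge1;\ |W_k|<\mu kh-1\}\big),\qquad\xi_i=\sqrt x\,1_{\{i\le\sigma\}} .
\]
This design is predictable. Let $S=\sigma h\le x$.

Take $\theta=0$. For $0\le t<x$ and $k=\lfloor t/h\rfloor$, the event $\{S>t\}$ implies $\iota=1$ and $|W_k|\ge\mu kh-1$. As $W_k\sim N(0,kh)$, the exponential Chebyshev inequality with parameter $\mu$ gives
\begin{equation}\label{dom}
P_{n,0}[S>t]\le2\eta_ne^{\mu-\lambda kh}\le2\eta_ne^{\mu+\lambda}e^{-\lambda t}\le P[G>t],
\end{equation}
provided $n_0$ is large enough. Thus $S$ is stochastically smaller than $G$. The randomized quantile transform gives a measurable function $g_n$ such that $g_n(S,U)\ge S$ and $g_n(S,U)$ has the law of $G$ under $\theta=0$. For $n<i\le2n$ put $\xi_i=(g_n(S,U)-S)^{1/2}$. Then $n^{-1}\sum_{i\le2n}\xi_i^2=g_n(S,U)$.

For $\theta^*\in\{0,2\pi\}$, realize all these data on one space: draw $G$, and then draw the data for each $n$ from their conditional law given $g_n(S,U)=G$. The filtration for $n$ is the one generated by these data. The $\xi_i$ are bounded in every $L^q$, because $\eta_nx^{q/2}\to0$ and $\xi_i^2\le G$ for $i>n$. On $\{\iota=0\}$ we have $D_n=G^{1/2}n^{-1/2}\sum_{i>n}\ep_i$, and this sum is independent of $G$. Hence (\ref{clt}) holds. Let $A_n=\{\sigma=n\}$. By (\ref{dom}), $P_{n,0}[A_n]\le Ce^{-\lambda x}=O(n^{-\infty})$, so Lemma \ref{two} (a) applies at both points.

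Now take $\theta=v/\sqrt n$ with $v>\mu$; the case $v<-\mu$ is symmetric. Let $v_n=\sqrt n\sin\theta$, which exceeds $\mu$ for large $n$. On $\{\iota=1\}$ and for $k\le\sigma$, we can write $W_k=B(kh)+v_nkh$ with a Brownian motion $B$ independent of $\iota$. Therefore
\[
P_{n,\theta}[A_n]\ge\eta_nP\Big[\inf_{t\ge0}\{B(t)+(v_n-\mu)t\}\ge-1\Big]=\eta_n\big(1-e^{-2(v_n-\mu)}\big).
\]
Since $n^{p/2}\eta_n\to\infty$, Lemma \ref{two} (b) gives the assertion.

(b) The assumption implies $\liminf_{x\to\infty}(-x^{-1}\log P[G\ge x])=0$. So we can choose $x_k\ge k^4$ such that $P[G\ge x_k]\ge\exp(-x_k/k^4)$ and $n_k=\lceil\exp(x_k/k^3)\rceil$ is strictly increasing. Then $P[G\ge x_k]\ge n_k^{-1/k}$.

Observe $G$ at time $0$, and use (\ref{reg}) with $\xi_i=G^{1/2}$ for $i\le n$. Given $G$, we have $D_n\sim N(0,G)$, and the statistic $T_n=(nG)^{-1/2}\sum X_i$ has the law $N(\sqrt n\sin\theta,G^{-1})$. Put
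\[
A_{n_k}=\big\{G\ge x_k,\ k^{-1}\le|T_{n_k}|\le n_k^{1/4}\big\},
\]
and $A_n=\emptyset$ for the other $n$. If $\sin\theta^*=0$, the probability of $A_{n_k}$ is at most $2\exp(-x_k/(2k^2))=O(n_k^{-\infty})$. If $\sin\theta^*\ne0$, it is $O(e^{-cn_k})$. So Lemma \ref{two} (a) applies at every point. Under $\theta=v/\sqrt{n_k}$ with $v\ne0$, the conditional probability of $A_{n_k}$ given $\{G\ge x_k\}$ tends to $1$. Lemma \ref{two} (b) then bounds the risk below by $cn_k^{p/2-1/k}$, which tends to infinity.
\end{proof}

\begin{remark}
Let $G-1$ be exponential with rate $\lambda$ in Theorem \ref{tail} (a). By Theorem \ref{main}, all moments of $\hat\theta_n^M$ and $\hat\theta_n^B$ converge under the local parameter $v$, at both points, when $|v|<\sqrt{2\lambda}$. When $|v|>\sqrt{2\lambda}$, no estimator has a bounded risk of any positive order at both points. We do not decide the boundary case. If $G-1$ is log-normal, the failure occurs for every $v\ne0$.
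\end{remark}

\section{The radius of uniformity in ergodic statistics}

In this section $\bbY$ and $\Gamma$ are deterministic, both in the hypotheses and in the examples. Then $\chi_0$ can be taken constant, and Theorem \ref{main} applies to every compact set. We ask for which radii $\delta_n\to0$ one has
\begin{equation}\label{unif}
\sup_{|\theta-\theta^*|\le\delta_n}\Big|E_{n,\theta}\big[f\big(\sqrt n(\hat\theta_n-\theta)\big)\big]-E\big[f(\Gamma^{-1/2}\zeta)\big]\Big|\to0\qquad\text{for all }f\in\mathcal L_p .
\end{equation}
The model is called i.i.d.\ if $k_n=n$, $\ell_{n,i}=\ell(X_i,\cdot)$ and $\calf_{n,i}=\sigma[X_1,\dots,X_i]$ for a sequence $(X_i)$ that is i.i.d.\ under $P$.

\begin{theorem}\label{erg}
Suppose $[T1]$, $[T2]$ and $[V_{m,\gamma}]$, with deterministic $\bbY$ and $\Gamma$. Let $p>0$. Then (\ref{unif}) holds in each of the following cases.
\begin{description}
\item[(a)] $p<s-2$ and $\delta_n=O(\sqrt{\log n/n})$.
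\item[(b)] The model is i.i.d.\ and $n^{1+p/2}\delta_n^s\to0$. If $\gamma=0$, it is enough that this sequence be bounded.
\end{description}
\end{theorem}

\begin{proof}
Fix $\ep>0$ with $3\ep<\ep_0\wedge(2s)^{-1}$, and let
\[
\Xi_n=\Big\{\sup_\Theta|\bbY_n-\bbY|\le n^{-3\ep},\ \sup_{|\theta|\le2n^{-\ep}}|\Gamma_n(\theta)-\Gamma|\le n^{-\ep/2}\Big\}.
\]
By $[T2]$, $P[\Xi_n^c]=O(n^{-\infty})$. Take any sequence with $|\theta_n|\le\delta_n$. In both cases $|\theta_n|\le n^{-\ep}$ for large $n$. We first show that
\begin{equation}\label{xi}
n^{p/2}P_{n,\theta_n}[\Xi_n^c]\to0,\qquad P_{n,\theta_n+w/\sqrt n}[\Xi_n^c]\to0\quad(w\in\bbR^\sfp).
\end{equation}

In case (a), Proposition \ref{change} (b) and H\"older's inequality bound both probabilities by
\[
O(n^{1-s/2+\eta})+O(n^\eta)P[\Xi_n^c]^{1/a'} .
\]
Choosing $\eta<(s-2-p)/2$ gives (\ref{xi}).

In case (b), let $|\theta|\le n^{-1/s}$. The variable $d_1$ of Lemma \ref{step} is the constant $d=P_{n,\theta}[K_1|\theta|>1]$. Under $P_{n,\theta}$, conditionally on $\{\max_iK_i|\theta|\le1\}$, the observations are i.i.d.\ with density $y_1/(1-d)$ relative to their law under $P$. For large $n$ this density is at most $2e$. It is within $O(|\theta|)$ of $1$ in $L^1$, because $|y_1-1|\le eK_1|\theta|$. Hence there are i.i.d.\ pairs $(X_i,\tilde X_i)$ such that $X_i$ has the law under $P$, $\tilde X_i$ has the conditional law, and $X_i\ne\tilde X_i$ with probability $O(|\theta|)$.

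Write $K_i=K(X_i)$ and $F(x)=K(x)+\sup_\Theta|\ell(x,\cdot)-\bbY|$. Condition $[T2]$ (ii) for $n=1$ shows that $F(X_1)\in\Linf$. The bound on the density then shows that $F(\tilde X_1)$ is bounded in every $L^q$. Replacing $(X_i)$ by $(\tilde X_i)$ changes $\bbY_n$ on $\Theta$, and $\Gamma_n$ on $\mathcal U$, by at most
\[
n^{-1}\sum_i1_{\{X_i\ne\tilde X_i\}}\big(F(X_i)+F(\tilde X_i)\big).
\]
The summands are i.i.d., with bounded moments and mean $O(|\theta|^{1/2})$. So this average is $O(|\theta|^{1/2}+n^{-1/2})=O(n^{-1/(2s)})$ in every $L^q$. It follows that $\Xi_n^c$ has probability $O(n^{-\infty})$ for the sample $(\tilde X_i)$ too. Consequently
\[
P_{n,\theta}[\Xi_n^c]\le nd+O(n^{-\infty})=O_*(n|\theta|^s)+O(n^{-\infty}),
\]
uniformly in $|\theta|\le n^{-1/s}$. Since $n|\theta_n+w/\sqrt n|^s\to0$ for each $w$, we obtain (\ref{xi}).

In the rest of the proof every $o(1)$ is uniform on $\Xi_n$. On this event, for large $n$,
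\begin{equation}\label{out}
\bbH_n(\theta)\le-\tfrac12\chi_0n^{1-2\ep}\qquad(|\theta|\ge n^{-\ep}).
\end{equation}
As $\bbH_n(0)=0$, we have $|\hat\theta_n^M|<n^{-\ep}$ and $\partial\bbH_n(\hat\theta_n^M)=0$. Therefore
\[
S_n:=n^{-1/2}\partial\bbH_n(\theta_n)=(\Gamma+o(1))\sqrt n(\hat\theta_n^M-\theta_n).
\]
Write $\theta=\hat\theta_n^M+u/\sqrt n$. The ball $|\theta|\le2n^{-\ep}$ contains all points with $|u|\le n^{1/2-\ep}$. On this ball,
\[
\bbH_n(\theta)-\bbH_n(\hat\theta_n^M)=-\tfrac12(1+o(1))\Gamma[u^{\otimes2}],\qquad\varpi(\theta)=\varpi(0)+o(1).
\]
By (\ref{out}), the rest of $\Theta$ contributes $O(n^{-\infty})$ to the posterior integrals. Hence $\sqrt n(\hat\theta_n^B-\hat\theta_n^M)=o(1)$.

For fixed $w$ we have $\bbH_n(\theta_n+w/\sqrt n)-\bbH_n(\theta_n)=S_n[w]-\frac12\Gamma[w^{\otimes2}]+o(1)$ on $\Xi_n$. So, by (\ref{xi}),
\[
E_{n,\theta_n}\big[e^{S_n[w]};\Xi_n\big]=e^{\Gamma[w^{\otimes2}]/2+o(1)}P_{n,\theta_n+w/\sqrt n}[\Xi_n]\to e^{\Gamma[w^{\otimes2}]/2}.
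\]
Under $P_{n,\theta_n}[\,\cdot\,|\Xi_n]$, then, $S_n$ converges in law to $N(0,\Gamma)$ with bounded exponential moments. This gives the required limit for the part of the expectation on $\Xi_n$. The part on $\Xi_n^c$ is at most $Cn^{p/2}P_{n,\theta_n}[\Xi_n^c]$, which tends to zero.
\end{proof}

No amount of smoothness enlarges the radius in Theorem \ref{erg} (a).

\begin{theorem}\label{window}
Let $\delta_n\sqrt{n/\log n}\to\infty$. There are points $\theta_n\to0$ with $|\theta_n|\le\delta_n$ and a model satisfying $[Q_\infty]$ at every point, with deterministic limits and $\chi_0=1/2$, such that every sequence of estimators satisfies
\[
\liminf_{n\to\infty}\max_{t\in\{\theta_n,\theta_n+2\pi\}}P_{n,t}\big[|\tilde\theta_n-t|\ge\pi\big]\ge\tfrac12 .
\]
\end{theorem}

\begin{proof}
Let $\theta_n=\delta_n\wedge n^{-1/4}$. Use (\ref{reg}) with $\xi_i=1$ for $i\le n$, and let $A_n$ be the event that the sample mean lies in $[\theta_n/2,2\theta_n]$. If $\sin\theta^*=0$, then $P_{n,\theta^*}[A_n]\le\exp(-n\theta_n^2/8)=O(n^{-\infty})$. Otherwise this probability is $O(e^{-cn})$. On the other hand $P_{n,\theta_n}[A_n]\to1$. Lemma \ref{two} gives the result.
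\end{proof}

The last theorem shows that the order $s-2$ and the radius in Theorem \ref{erg} (b) are exact.

\begin{theorem}\label{order}
Let $\gamma>0$. There is a compact set $\mathcal C\subset[0,1]$ of Lebesgue measure $1/2$, containing $0$, with the following properties.
\begin{description}
\item[(a)] There is an i.i.d.\ model satisfying $[Q_{m,\gamma}]$ at every point, with $\chi_0=1/2$, in which both estimators obey
\begin{equation}\label{lower}
\sup_{|v|\le b}R_{n,p}(\hat\theta_n,\theta^*+v/\sqrt n)\ge c\,b^s\,\frac{n^{(p+2-s)/2}}{(\log n)^{2s}}
\end{equation}
for all $\theta^*\in\mathcal C$, $p>0$, $b>0$ and all large $n$. The constant $c>0$ does not depend on $b$. At $\theta^*=0$ the logarithm can be omitted.
\item[(b)] In the same model, at $\theta^*=0$, for either estimator and any $p>0$ and $\delta_n\to0$, property (\ref{unif}) holds if and only if $n^{1+p/2}\delta_n^s\to0$.
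\item[(c)] There is a two-stage model satisfying $[Q_{m,\gamma}]$ at every point, with deterministic limits and $\chi_0=1/2$, in which the bounds of (a) hold for every sequence of estimators, with $\overline R_{n,p}$ in place of $R_{n,p}$.
\end{description}
\end{theorem}

\begin{proof}
{\it Step 1: the set $\mathcal C$.}
Start from $[0,1]$. At stage $j\ge1$, remove from each remaining interval its open middle part of relative length $(j+1)^{-2}$. The limit set $\mathcal C$ has measure $\prod_j(1-(j+1)^{-2})=1/2$. The intervals removed at stage $j$ have length between $2^{-j}(j+1)^{-2}$ and $2^{1-j}(j+1)^{-2}$, and every point of $\mathcal C$ is within $2^{-j}$ of the center of one of them.

Enumerate all removed intervals, together with $(-2^{-j},-2^{-j-1})$ for $j\ge1$, as $(t_k-h_k,t_k+h_k)$, $k\ge1$. They are disjoint subsets of $(-1/2,1)$, with $h_k\le1/8$ and $h_k\to0$. For $\theta^*\in\mathcal C$ and small $\delta>0$ there is a $k$ such that
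\begin{equation}\label{near}
|t_k-\theta^*|\le\delta,\qquad c\delta(\log\delta)^{-2}\le h_k\le\delta .
\end{equation}
For $\theta^*=0$, the intervals on the left give (\ref{near}) without the logarithm.

\medskip\noindent{\it Step 2: the i.i.d.\ model.}
Let $\phi(t)=\exp(1-(1-t^2)^{-1})$ for $|t|<1$ and $\phi(t)=0$ otherwise. Put
\[
f_k(\theta)=h_k^s\Big\{\phi\Big(\frac{\theta-t_k}{h_k}\Big)+\phi\Big(\frac{\theta-t_k-2\pi}{h_k}\Big)\Big\},\qquad z_k=\exp(-h_k^{-s-1}).
\]
At each $\theta$ at most one $f_k$ is nonzero. Since $|f_k^{(j)}|\le Ch_k^{s-j}$ for $j\le m+1$, the $\gamma$-H\"older seminorms of $f_k^{(m)}$ are bounded in $k$. By disjointness, $\sum_kf_k$ converges in $C^m$ and its $m$-th derivative is $\gamma$-H\"older. For numbers $0<\alpha_k\le2^{-k-2}z_k$, to be chosen below, let
\[
\rho_k=\alpha_k+f_k\quad(k\ge1),\qquad\rho_0=1-\sum_{k\ge1}\rho_k\ge\tfrac12 .
\]
Let $(\mu_0,\sigma_0)=(0,1)$. For $k\ge1$ choose smooth functions $\mu_k$ and $\sigma_k>0$ on $\bbR$ with
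\[
(\mu_k(\theta),\sigma_k(\theta))=
\begin{cases}
\big((\theta-t_k)/z_k,\ 1\big)&(\theta\le4),\\
\big(4(\theta-t_k-2\pi)/h_k,\ z_k\big)&(\theta\ge5).
\end{cases}
\]
One observation is a triple $(X,N,V)$, whose law we denote by $P_\theta$. The variable $X$ is Gaussian with mean $\theta$ and variance $1$, and is independent of $(N,V)$. The label $N$ equals $k$ with probability $\rho_k(\theta)$. Given $N=k$, the variable $V$ is Gaussian with mean $\mu_k(\theta)$ and standard deviation $\sigma_k(\theta)$.

\medskip\noindent{\it Step 3: the hypotheses hold at every point.}
The density is a product of three factors. For the logarithm of each, take the suprema over $\overline\Theta$ of the absolute values of its derivatives of orders $1,\dots,m$, and the $\gamma$-H\"older seminorm of its $m$-th derivative. Let $\Psi=\Psi(X,N,V)$ be the sum of all these quantities.

For every $\eta\in(0,1)$ we have $|\phi^{(j)}|\le C_{j,\eta}\phi^{1-\eta}$, and therefore
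\[
|\rho_k^{(j)}|/\rho_k\le C_{j,\eta}h_k^{-j}\alpha_k^{-\eta}\qquad(j,k\ge1).
\]
The derivatives of $\log\rho_k$ up to order $m+1$ are polynomials of degree at most $m+1$ in these ratios. The two Gaussian factors do not involve the $\alpha$'s. Taking $\eta=1/(2q(m+1))$, we obtain
\[
\sup_{\theta\in\Theta}E_\theta[\Psi^q\,|\,N=k]\le B_{k,q}\,\alpha_k^{-1/2}\qquad(k,q=1,2,\dots),
\]
with finite constants $B_{k,q}$ that do not depend on the $\alpha$'s. Choose $\alpha_k$ so small that $B_{k,q}\alpha_k^{1/2}\le2^{-k}$ for $q\le k$. On $\{N=0\}$ we have $\Psi\le C(1+|X|)$. At a given $\theta$, $\rho_k(\theta)=\alpha_k$ for all $k\ge1$ with at most one exception. Hence
\begin{equation}\label{env}
\Psi\in\Linf(P_\theta)\quad(\theta\in\Theta),\qquad C_1:=\sup_kE_{t_k}[\Psi\,|\,N\ne k]<\infty .
\end{equation}

Fix any $\theta^*\in\Theta$. Parts (i) and (ii) of $[V_{m,\gamma}]$ follow from (\ref{env}), and so does $[T2]$ (iii). Integrating out the Gaussian variables, we find that the expectation in part (iii) is $\sum_{k\ge0}\rho_k^{(j)}(\theta^*)$. This vanishes for $1\le j\le m$, by Step 2.

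Let $\bbY=E_{\theta^*}[\ell]$, and let $\Gamma$ be the Fisher information at $\theta^*$. The component $X$ alone gives $\bbY(\theta)\le-\frac12(\theta-\theta^*)^2$ and $\Gamma\ge1$. Burkholder's inequality and the bound $\sup_\Theta|\bbY_n-\bbY|\le\int_\Theta|\partial\bbY_n-\partial\bbY|\,d\theta$ give the rest of $[T2]$, with $\ep_0=1/2$. The central limit theorem gives (\ref{clt}).

\medskip\noindent{\it Step 4: one observation misleads both estimators.}
We show that, for all large $k$ and all $n\le h_k^{-s}$,
\begin{equation}\label{key}
P_{n,t_k}\big[|\hat\theta_n-t_k|\ge2\big]\ge c\,nh_k^s .
\end{equation}
Consider the event that exactly one index $i$ has $N_i=k$, that $|X_i|\le1$ and $|V_i|\le1$ for this index, and that the values of $\Psi$ at the other observations sum to at most $2C_1n$. Under $t_k$ we have $h_k^s\le\rho_k(t_k)\le2h_k^s$, and $V$ is standard Gaussian given $N=k$. By (\ref{env}) and Markov's inequality, the event has probability at least
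\[
c\,nh_k^s(1-2h_k^s)^{n-1}\ge c'nh_k^s .
\]

On this event the likelihood equals $e^{\psi(\theta)}\rho_k(\theta)g(\theta)$. Here $g(\theta)$ is the conditional density of $V_i$, and the oscillation of $\psi$ on $\overline\Theta$ is at most $Cn\le Ch_k^{-s}$. On $\{\theta\le4\}$, the function $\rho_kg$ is at most $1$ and its integral is at most $z_k$. On the interval $I=\{|\theta-t_k-2\pi|\le h_k/2\}\subset(5,8)$ we have $\rho_k\ge ch_k^s$, and $\mu_k$ runs linearly through $[-2,2]$. Since $|V_i|\le1$, it follows that $\sup_Ig\ge c/z_k$ and $\int_Ig\,d\theta\ge h_k/8$.

Thus both the supremum and the integral of the likelihood over $I$ exceed those over $\{\theta\le4\}$ by a factor of at least
\[
c\,h_k^{s+1}\exp\big(h_k^{-s-1}-Ch_k^{-s}\big),
\]
which tends to infinity with $k$. So, for large $k$, $\hat\theta_n^M>4$ and the posterior mass of $\{\theta\le4\}$ is at most $1/5$. The latter gives $\hat\theta_n^B\ge3$. As $t_k<1$, (\ref{key}) follows.

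\medskip\noindent{\it Step 5: proof of (a) and (b).}
For (a), choose $k$ by (\ref{near}) with $\delta=b/\sqrt n$. Then $k\to\infty$ and $nh_k^s\to0$, so (\ref{key}) gives (\ref{lower}).

In (b), sufficiency is Theorem \ref{erg} (b). Conversely, suppose that $n^{1+p/2}\delta_n^s$ is bounded away from zero along a subsequence. Use (\ref{near}) at $\theta^*=0$ with $\delta=\delta_n\wedge n^{-1/s}$. By (\ref{key}), along the subsequence,
\[
n^{p/2}P_{n,t_k}\big[|\hat\theta_n-t_k|\ge2\big]\ge c\,\big(n^{1+p/2}\delta_n^s\wedge n^{p/2}\big)\ge c_0>0 .
\]
For $f(u)=(|u|^p-B)_+$, the expectation of $f(\sqrt n(\hat\theta_n-t_k))$ under $t_k$ therefore has upper limit at least $c_0$, whatever $B$ is. But $E[f(\Gamma^{-1/2}\zeta)]<c_0$ for large $B$. Hence (\ref{unif}) fails.

\medskip\noindent{\it Step 6: proof of (c).}
Take the labels $N_1,\dots,N_n$ alone as the first stage. Their laws at $\theta$ and $\theta+2\pi$ coincide. The argument of Step 3 gives $[T2]$, $[V_{m,\gamma}]$ and (\ref{clt}) at every point, with deterministic $\bbY^{(1)}\le0$ and $\Gamma^{(1)}\ge0$. Let $A_n$ be the event that some label $k\ge1$ with $h_k\le n^{-1/4}$ occurs. For fixed $\theta^*$ and large $n$, all these labels have $f_k(\theta^*)=0$. So
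\[
P_{n,\theta^*}[A_n]\le n\sum_{k:\,h_k\le n^{-1/4}}\alpha_k\le n\exp(-n^{1/4}).
\]
For $k$ as in the proof of (a), $P_{n,t_k}[A_n]\ge1-(1-h_k^s)^n\ge\frac12nh_k^s$ when $n$ is large. Lemma \ref{two} completes the proof.
\end{proof}

\begin{remark}
Take $(m,\gamma)=(3,1)$ and $p=2$ in Theorem \ref{order} (a). Then
\[
\lim_{b\to\infty}\liminf_{n\to\infty}\sup_{|v|\le b}R_{n,2}(\hat\theta_n,v/\sqrt n)=\infty .
\]
So the continuous fourth derivative in Remark \ref{lam} (i) cannot be replaced by a Lipschitz third derivative. For $(m,\gamma)=(2,1)$ the same divergence occurs at $p=1$, and (\ref{unif}) with $p=2$ is guaranteed for i.i.d.\ data only when $\delta_n=o(n^{-2/3})$. Since $[Q_{m,\gamma}]$ implies $[Q_{m,0}]$ for $m\ge3$, small values of $\gamma$ show that the range $p\le m-2$ in Theorem \ref{main} is exact for class $C^m$.
\end{remark}

\begin{remark}
The set $\mathcal C$ cannot be replaced by one that is dense in an interval. Indeed, if $[Q_{m,\gamma}]$ holds at every point, then $\theta\mapsto\sup_nR_{n,p}(\hat\theta_n,\theta)$ is finite by (\ref{qla}) and lower semicontinuous by Fatou's lemma. By Baire's theorem it is locally bounded on a dense open set. Thus, for each $p$, the points at which the local risk diverges form a nowhere dense set, although this set can have positive measure.
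\end{remark}

\end{document}
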